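# A SHORT PROOF OF KIMURA'S SHRINKING PROJECTION THEOREM FOR A FAMILY OF MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura proved that the shrinking projection method converges strongly, under suitable control conditions, for a countable family of maximal monotone operators with a common zero. The underlying Banach space is strictly convex and reflexive, and has a Fréchet differentiable norm and the Kadec-Klee property. We give a short proof of this theorem under the same assumptions. It rests on the three-point identity, and uses neither Mosco convergence nor any theorem on the Kadec-Klee property or the Fréchet smoothness of the dual space.

*2020 Mathematics Subject Classification:* 47H05, 47J25.

*Keywords:* Maximal monotone operator, common zero, shrinking projection method, three-point identity.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. An operator $A : E \rightrightarrows E^*$ is monotone if

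$$\langle u - v, u^* - v^* \rangle \geq 0$$

for all pairs $(u,u^*)$ and $(v,v^*)$ in its graph. Minimizers of convex functions and solutions of equilibrium problems can be described by an inclusion $0 \in Az$ for such an operator, so one looks for iterations which converge in norm to a solution of this inclusion.

One of them is the shrinking projection method, introduced in 2008 for fixed point problems. For a single mapping it reads as follows, where $P_K$ denotes the metric projection onto $K$.

**Theorem 1.1** (Takahashi-Takeuchi-Kubota [15]). *Suppose that $T$ is a nonexpansive self-mapping of a closed convex subset $C$ of a real Hilbert space $H$, with fixed point set $F(T) \neq \emptyset$, and that $0 \leq \alpha_n \leq a < 1$. Starting from $x \in H$, $x_1 \in C$, and $C_1 = C$, put*

$$\begin{aligned} y_n &= \alpha_n x_n + (1-\alpha_n)Tx_n, \\ C_{n+1} &= \{u \in C_n : \|u - y_n\| \leq \|u - x_n\|\}, \\ x_{n+1} &= P_{C_{n+1}} x. \end{aligned}$$

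*Then $x_n \to P_{F(T)}x$ in norm.*

Kimura and Takahashi [9] carried the method over to a class of Banach spaces which need be neither uniformly convex nor uniformly smooth, and applied it to one maximal monotone operator. Kimura [8] extended their zero point theorem to countable families. His result, Theorem 3.1 below, is the subject of this note. Later, Bauschke, Chen, and Wang gave direct proofs for related schemes in Hilbert spaces [3] and, with Bregman distances, in finite-dimensional spaces [4]. Inexact versions of the method have also been studied; see, for example, Ibaraki and Saejung [7].

The simplest earlier proof of the full theorem that we know is the one in [8]. It obtains the convergence of the iterates from Tsukada's theorem on Mosco convergence [16]. To show that the limit is a zero, it extracts a weakly convergent subsequence in $E^*$, identifies its limit, and obtains norm convergence from the Kadec-Klee property of $E^*$. It then returns to $E$ by means of the Fréchet differentiability of the norm of $E^*$. Each of these two properties of $E^*$ comes from a duality theorem.

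We keep the outline of [8, 9], but replace this passage through the geometry of $E^*$ with one elementary estimate, Lemma 2.1. We apply it first at the limit $p$ of the iterates and then at the image $q$ of $p$ under a resolvent. One sequence turns out to converge to both $Jp$ and $Jq$, where $J$ is the duality mapping, so that $p = q$ and $p$ is a zero. The convergence of the iterates is checked directly. Apart from basic properties of weak convergence, the proof quotes only the facts which are needed to define the iteration.

## 2. Preliminaries

Throughout, $E$ is a strictly convex reflexive real Banach space with a Fréchet differentiable norm. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The Kadec-Klee property means that $u_n \rightharpoonup u$ and $\|u_n\| \to \|u\|$ together imply $u_n \to u$.

The iteration is defined by means of three standard objects; see [12, 14].

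- The duality mapping $J$ assigns to $u \in E$ the unique $Ju \in E^*$ with $\langle u, Ju\rangle = \|u\|^2 = \|Ju\|^2$. The derivative of $\|\cdot\|^2$ at $u$ is $2Ju$. The mapping $J$ is a bijection, and its inverse is the duality mapping $J^*$ of $E^*$.
- A nonempty closed convex set $K \subset E$ contains exactly one point nearest to a given $x \in E$. This point is $P_K x$.
- A monotone operator $A$ is maximal if it has no proper monotone extension. In this case $A^{-1}0 = \{z : 0 \in Az\}$ is closed and convex, and for $\rho > 0$ and $u \in E$ there is exactly one $w \in E$ with $(Ju - Jw)/\rho \in Aw$. The mapping $u \mapsto w = (J+\rho A)^{-1}Ju$ is the resolvent of $A$.

For $u, v \in E$, put

$$\phi(u,v) = \|u\|^2 - 2\langle u, Jv\rangle + \|v\|^2 .$$

Then $\phi(u,v) \geq (\|u\| - \|v\|)^2 \geq 0$ and $\phi(u,u) = 0$. Since $\|v\| = \|Jv\|$, the value $\phi(u,v)$ is a convex function of $Jv$. Expanding both sides gives the well-known three-point identity (cf. [6])

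$$\phi(u,w) = \phi(u,v) + \phi(v,w) + 2\langle u - v, Jv - Jw\rangle . \tag{2.1}$$

Its case $w = u$ shows that

$$\phi(u,v) \leq 2\langle v - u, Jv - Ju\rangle . \tag{2.2}$$

Our only lemma is a form of the easy half of Šmulian's criterion for Fréchet differentiability [13]; see also Asplund and Rockafellar [2]. The proof is the classical one, written in terms of $\phi$.

**Lemma 2.1.** *Let $p \in E$ and $\{u_n\} \subset E$. If $\phi(p,u_n) \to 0$, then $Ju_n \to Jp$.*

*Proof.* Let $\varepsilon > 0$. By Fréchet differentiability, there is $t > 0$ such that

$$\phi(p+h,p) = \|p+h\|^2 - \|p\|^2 - 2\langle h, Jp\rangle \leq \varepsilon t$$

whenever $\|h\| \leq t$. For these $h$, (2.1) gives

$$0 \leq \phi(p+h,u_n) \leq \varepsilon t + \phi(p,u_n) - 2\langle h, Ju_n - Jp\rangle .$$

Maximizing $\langle h, Ju_n - Jp\rangle$ over $\|h\| \leq t$, we get $2\|Ju_n - Jp\| \leq \varepsilon + \phi(p,u_n)/t$, which is less than $2\varepsilon$ for large $n$. □

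## 3. The main result

We now prove Kimura's theorem on the common zero problem, with its original hypotheses and conclusion.

**Theorem 3.1** (Kimura [8, Theorem 3.1]). *Suppose that the real Banach space $E$ is strictly convex and reflexive, and has a Fréchet differentiable norm and the Kadec-Klee property. Let $A_j : E \rightrightarrows E^*$, $j \in I$, be countably many maximal monotone operators with $Z = \bigcap_{j \in I} A_j^{-1}0 \neq \emptyset$. Let $\alpha_n \in [0,1]$, $\rho_n > 0$, and $i(n) \in I$ for $n \in \mathbb{N}$, and assume that each $j \in I$ admits indices $n_1 < n_2 < \cdots$ with*

$$i(n_k) = j \ \text{ for all } k, \qquad \lim_{k\to\infty} \alpha_{n_k} < 1, \qquad \inf_{k} \rho_{n_k} > 0. \tag{3.1}$$

*Starting from $x, x_1 \in E$ and $C_1 = E$, put*

$$\begin{aligned} w_n &= (J + \rho_n A_{i(n)})^{-1}Jx_n, \\ y_n &= J^*(\alpha_n Jx_n + (1-\alpha_n)Jw_n), \\ C_{n+1} &= \{u \in C_n : \phi(u,y_n) \leq \phi(u,x_n)\}, \\ x_{n+1} &= P_{C_{n+1}}x . \end{aligned} \tag{3.2}$$

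*Then $\{x_n\}$ is well defined and $x_n \to P_Z x$.*

*Proof.* Suppose that $x_n$ is defined and that $C_n$ is a closed convex set containing $Z$, as is the case for $n = 1$. Put $w_n^* = (Jx_n - Jw_n)/\rho_n \in A_{i(n)}w_n$. For $z \in Z$, (2.1) and monotonicity give

$$\phi(z,x_n) - \phi(z,w_n) = \phi(w_n,x_n) + 2\rho_n\langle w_n - z, w_n^*\rangle \geq 0 .$$

As $Jy_n$ is a convex combination of $Jx_n$ and $Jw_n$, it follows that $\phi(z,y_n) \leq \phi(z,x_n)$. Thus $Z \subset C_{n+1}$. The set $C_{n+1}$ is closed and convex because $\phi(\cdot,y_n) - \phi(\cdot,x_n)$ is continuous and affine. So $x_{n+1}$ exists, and by induction the scheme is well defined.

Let $C_0 = \bigcap_{n \geq 1} C_n \supset Z$ and $p = P_{C_0}x$. Since $p \in C_n$, we have

$$\|x_n - x\| \leq \|p - x\| \qquad (n \geq 2). \tag{3.3}$$

The sets $C_n$ are decreasing and weakly closed, so every weak subsequential limit of the bounded sequence $\{x_n\}$ lies in $C_0$. By (3.3) it is no farther from $x$ than $p$ is, and hence equals $p$. By reflexivity, $x_n \rightharpoonup p$. Now (3.3) and the weak lower semicontinuity of the norm give $\|x_n - x\| \to \|p - x\|$, and the Kadec-Klee property gives $x_n \to p$. From $p \in C_{n+1}$, (2.2), and the boundedness of $\{Jx_n\}$, we get

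$$\phi(p,y_n) \leq \phi(p,x_n) \leq 2\langle x_n - p, Jx_n - Jp\rangle \to 0 .$$

By Lemma 2.1, $Jx_n \to Jp$ and $Jy_n \to Jp$.

Fix $j \in I$, and from now on let $n$ run through the indices $n_k$ of (3.1). Since

$$(1-\alpha_n)(Jx_n - Jw_n) = Jx_n - Jy_n \to 0,$$

(3.1) yields $Jw_n \to Jp$ and $w_n^* \to 0$. In particular, $\{w_n\}$ is bounded. Let $q = (J + A_j)^{-1}Jp$. Then $Jp - Jq \in A_j q$ and $w_n^* \in A_j w_n$, so $\langle w_n - q, w_n^* - Jp + Jq\rangle \geq 0$. Together with (2.2), this gives

$$\phi(q,w_n) \leq 2\langle w_n - q, Jw_n - Jq\rangle \leq 2\langle w_n - q, Jw_n - Jp + w_n^*\rangle \to 0 .$$

By Lemma 2.1 again, $Jw_n \to Jq$. Hence $Jq = Jp$, so $q = p$ and $0 = Jp - Jq \in A_j p$. As $j$ was arbitrary, $p \in Z$. Finally, $Z \subset C_0$ and $p = P_{C_0}x$ imply $p = P_Z x$. □

The first paragraph of the proof follows [8], with the resolvent inequality of Kohsaka and Takahashi [9] derived rather than quoted. The proof that $x_n \to p$ is the standard argument for the nested case of Tsukada's theorem [16]. Comparing a point with its image under the resolvent is a device going back to Minty [11].

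The simplification comes from combining that device with Lemma 2.1. Once $x_n \to p$ is known, no weak limit is taken, no subsequence beyond the given one is chosen, and the convergence of $\{w_{n_k}\}$ in $E$ is never needed. In particular, the Kadec-Klee property of $E$ is used only once, whereas [8] uses it a second time for the continuity of $J^*$.

If $I$ has one element, (3.1) holds whenever $\liminf_n \alpha_n < 1$ and $\inf_n \rho_n > 0$. Thus the proof also covers the zero point theorem of Kimura and Takahashi [9].

## 4. Application to a countable system of equilibrium problems

We close by recalling the application given in [8], which now rests on the proof above. Let $C \subset E$ be nonempty, closed, and convex. For $f : C \times C \to \mathbb{R}$, write $EP(f)$ for the set of $u \in C$ with $f(u,v) \geq 0$ for all $v \in C$. Consider the following conditions, required for all $u, v \in C$:

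(i) $f(u,u) = 0$;

(ii) $f(u,v) + f(v,u) \leq 0$;

(iii) $f(u,\cdot)$ is lower semicontinuous and convex;

(iv) $\limsup_{t \downarrow 0} f(u + t(v-u), v) \leq f(u,v)$.

Define

$$A_f u = \{u^* \in E^* : \langle v - u, u^*\rangle \leq f(u,v) \text{ for all } v \in C\}$$

for $u \in C$, and $A_f u = \emptyset$ otherwise. Clearly $A_f^{-1}0 = EP(f)$. Under (i)–(iv), the operator $A_f$ is maximal monotone; see [1, 5].

**Theorem 4.1** (cf. Kimura [8, Theorem 4.1]). *Take $E$, $I$, $i$, $\{\alpha_n\}$, and $\{\rho_n\}$ as in Theorem 3.1. Suppose that $f_j : C \times C \to \mathbb{R}$, $j \in I$, satisfy* (i)–(iv) *and that $Z = \bigcap_{j \in I} EP(f_j) \neq \emptyset$. Starting from $x, x_1 \in E$ and $C_1 = E$, let $w_n$ be the unique point of $C$ such that*

$$\langle v - w_n, Jx_n - Jw_n\rangle \leq \rho_n f_{i(n)}(w_n, v) \qquad \text{for all } v \in C,$$

*and define $y_n$, $C_{n+1}$, and $x_{n+1}$ as in* (3.2). *Then $x_n \to P_Z x$.*

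*Proof.* The condition on $w_n$ says exactly that $(Jx_n - Jw_n)/\rho_n \in A_{f_{i(n)}}w_n$. Hence Theorem 3.1 applies with $A_j = A_{f_j}$. □

## References

[1] K. Aoyama, Y. Kimura and W. Takahashi, *Maximal monotone operators and maximal monotone functions for equilibrium problems*, J. Convex Anal. **15** (2008), 395–409.

[2] E. Asplund and R. T. Rockafellar, *Gradients of convex functions*, Trans. Amer. Math. Soc. **139** (1969), 443–467.

[3] H. H. Bauschke, J. Chen and X. Wang, *A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition*, arXiv:1211.1639 (2012).

[4] H. H. Bauschke, J. Chen and X. Wang, *A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings*, arXiv:1309.6402 (2013).

[5] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

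[6] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. **3** (1993), 538–543.

[7] T. Ibaraki and S. Saejung, *On shrinking projection method for cutter type mappings with nonsummable errors*, J. Inequal. Appl. **2023** (2023), Paper No. 92.

[8] Y. Kimura, *Shrinking projection methods for a family of maximal monotone operators*, Nonlinear Funct. Anal. Appl. **16** (2011), 481–489.

[9] Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl. **357** (2009), 356–363.

[10] F. Kohsaka and W. Takahashi, *Strong convergence of an iterative sequence for maximal monotone operators in a Banach space*, Abstr. Appl. Anal. (2004), 239–249.

[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

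[12] R. T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[13] V. L. Šmulian, *Sur la dérivabilité de la norme dans l'espace de Banach*, C. R. (Doklady) Acad. Sci. URSS **27** (1940), 643–648.

[14] W. Takahashi, *Nonlinear functional analysis: fixed point theory and its applications*, Yokohama Publishers, Yokohama, 2000.

[15] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[16] M. Tsukada, *Convergence of best approximations in a smooth Banach space*, J. Approx. Theory **40** (1984), 301–309.
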